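\documentclass[a4paper,twoside,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{{\bf A Rotation Method for the Extremal Trace Problems of the Coupled Graph Laplacian}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that the minimum and the maximum of $|\mathrm{tr}\{X^{\ast}LX\}|$ for the coupled graph Laplacian are attained on the lowest and the highest eigenvectors of a rotated Hermitian part of $L.$ One rotation of one column of $X$ settles both problems. This representation is the main theorem of a paper by Kukushkin, Arbatskiy, Balandin and Churov, which also asserts that both extremal points are unique. Examples show that their eigenvalue problem must be matched to the constraint and that unconditional uniqueness is false. We describe all solutions for all data and prove uniqueness for almost all data.
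\end{abstract}
\begin{small}\textbf{Keywords:}
Coupled graph Laplacian; Stiefel manifold; Trace optimization; Numerical range; Nonlinear eigenvector problem.
\end{small}

\section{Introduction}

A dataset can be embedded in a space of low dimension by minimizing the quadratic form of its graph Laplacian \cite{BN}. In the paper \cite{K25}, two datasets are treated at once by taking their weight matrices as the real and imaginary parts of one matrix. The resulting Laplacian $L$ is not selfadjoint, so the functional $\psi(X)=\mathrm{tr}\{X^{\ast}LX\}$ is complex and one optimizes its modulus.

The main result of Kukushkin, Arbatskiy, Balandin and Churov \cite[Theorem 2]{K26} has two parts. The first says that $|\psi|$ is minimized by the lowest eigenvectors of $e^{-i\theta}L+e^{i\theta}L^{\ast}$ and maximized by the highest ones, where in each case $\theta$ equals the argument of $\psi$ at the extremal point. The second says that both points are unique. The proof uses analytic perturbation theory, the Brouwer theorem and a gradient ascent argument. It also quotes a stationarity theorem, a concavity lemma and a description of local extrema from a companion paper, which we know only through these quotations.

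The values of $\psi$ form an $m$-numerical range, so the first part can also be approached through the Halmos--Berger convexity theorem (see \cite{Poon}) and Fan's trace principle \cite{Fan} with its equality case. The closest earlier results of this kind concern one column. In the paper \cite{Lu}, Lu characterizes the minimizers of a convex function over the numerical range by a nonlinear eigenvector problem. Related maximum problems are studied in \cite{BL}. For one column, our formula for the maximum is the classical formula for the numerical radius \cite[Chapter 1]{HJ}.

In this paper, we replace all these tools by one lemma. It treats the minimum and the maximum together, allows multiple eigenvalues, and yields Fan's principle as a by-product. The proof of Theorem \ref{T1} needs only compactness, the spectral theorem and the intermediate value theorem. The two ideas in the lemma are borrowed. Exchanging one vector of a frame for a vector outside it is the usual argument for the Aufbau principle of Hartree--Fock theory \cite{BLLS}; see \cite{ACFLN} for a recent version of that principle on the Grassmann manifold. Choosing a phase that cancels a cross term comes from proofs of the Toeplitz--Hausdorff theorem \cite{Gus}.

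The theorem of \cite{K26} cannot be proved exactly as printed, for two reasons. First, its eigenvectors and its admissible matrices lie in two hyperplanes which in general differ. Either the constraint or the eigenvalue problem has to be adjusted, and we prove the first part for both adjustments and all data. Second, either extremal point may fail to be unique, even when the hyperplanes coincide and matrices with the same column span are identified. In place of the second part, we determine all solutions and show that uniqueness holds outside a set of data of measure zero. The counterexamples are given in Subsection 3.2.

\section{Preliminaries}

We keep the setting of \cite{K26}. Let $1\leq m<n,$ and let $W\in\mathbb{C}^{n\times n}$ be a symmetric matrix whose entries have positive real and imaginary parts. Let $D$ be the diagonal matrix of its column sums, and put
$$
L:=D-W,\qquad T:=\mathrm{diag}\{\mathrm{Re}(D_{jj}e^{i\zeta_{j}})\},\quad \zeta_{j}\in(0,\pi/2).
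$$
The matrix $T$ is $T_{\zeta}$ of \cite{K26}. We assume that it is positive definite, as the use of $T_{\zeta}^{-1/2}$ there requires, and call such data $(W,\zeta)$ admissible. Expanding the squares gives
\begin{equation}\label{1}
\mathbf{x}^{\ast}L\mathbf{x}=\sum_{s<j}W_{sj}|x_{s}-x_{j}|^{2}.
\end{equation}
Hence the kernels of $L$ and $L^{\ast}$ are both spanned by $\mathbf{1}=(1,\dots,1)^{\top}.$ Below, $V$ denotes either of the hyperplanes
$$
V_{0}:=\{\mathbf{x}:\mathbf{1}^{\ast}\mathbf{x}=0\},\qquad V_{1}:=\{\mathbf{x}:\mathbf{1}^{\ast}T\mathbf{x}=0\}.
$$
The first is the range of $L$ and defines the constraint in \cite{K26}. A constraint of the second kind is used in \cite{K25}. They coincide when $T$ is a multiple of the identity.

Lengths and orthogonality in $V$ refer to the inner product $\mathbf{y}^{\ast}T\mathbf{x}.$ Let $\mathfrak{M}$ be the compact set of matrices $X\in\mathbb{C}^{n\times m}$ with columns in $V$ and $X^{\ast}TX=I_{m}.$ Put
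$$
\psi(X):=\mathrm{tr}\{X^{\ast}LX\},\qquad \Psi(\theta):=e^{-i\theta}L+e^{i\theta}L^{\ast},\quad\theta\in(0,\pi/2).
$$
Since $\mathbf{1}\notin V,$ formula \eqref{1} shows that $\psi\neq0$ and $\arg\psi\in(0,\pi/2)$ on $\mathfrak{M}.$

We write $X\sim Y,$ and call $X,Y\in\mathfrak{M}$ equivalent, if their columns span the same subspace, i.e., $Y=XU$ with $U$ unitary. Since $\psi(XU)=\psi(X),$ uniqueness is always understood up to equivalence.

Let $\Psi_{V}(\theta)$ be the selfadjoint operator in $V$ defined by
$$
\mathbf{y}^{\ast}T\,\Psi_{V}(\theta)\mathbf{x}=\mathbf{y}^{\ast}\Psi(\theta)\mathbf{x},\qquad\mathbf{x},\mathbf{y}\in V.
$$
The next lemma serves only to compare it with the eigenvalue problem of \cite{K26}, which reads
\begin{equation}\label{2}
\Psi(\theta)\mathbf{e}=\mu T\mathbf{e},\qquad\mu\neq0,\;\mathbf{e}\neq0.
\end{equation}

\begin{lemma}\label{L1}
For $V=V_{1},$ the eigenpairs of $\Psi_{V}(\theta)$ are exactly the solutions of \eqref{2}.
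\end{lemma}
\begin{proof}
Since $\mathbf{1}^{\ast}\Psi(\theta)=0,$ the operator $T^{-1}\Psi(\theta)$ maps $\mathbb{C}^{n}$ into $V_{1}.$ Hence its restriction to $V_{1}$ is $\Psi_{V}(\theta),$ and all solutions $\mathbf{e}$ of \eqref{2} lie in $V_{1}.$ By \eqref{1}, this restriction is positive definite, so its eigenvalues are nonzero.
\end{proof}

\section{The solution of the extremal trace problems}

The problems under study are
$$
\mathrm{PI})\;\;\min_{X\in\mathfrak{M}}|\psi(X)|,\qquad\qquad\mathrm{PII})\;\;\max_{X\in\mathfrak{M}}|\psi(X)|.
$$
Let $\mu_{1}(\theta)\leq\dots\leq\mu_{n-1}(\theta)$ be the eigenvalues of $\Psi_{V}(\theta).$ For any corresponding orthonormal eigenbasis $\mathbf{e}_{1},\dots,\mathbf{e}_{n-1},$ write
$$
E_{1}(\theta):=(\mathbf{e}_{1},\dots,\mathbf{e}_{m}),\qquad E_{2}(\theta):=(\mathbf{e}_{n-m},\dots,\mathbf{e}_{n-1}).
$$
The numbers $r_{p}(\theta):=\mathrm{Re}\{e^{-i\theta}\psi(E_{p}(\theta))\}$ do not depend on the eigenbasis, because
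$$
r_{1}(\theta)=\frac{1}{2}\sum_{j=1}^{m}\mu_{j}(\theta),\qquad r_{2}(\theta)=\frac{1}{2}\sum_{j=n-m}^{n-1}\mu_{j}(\theta).
$$
All choices of $E_{1}(\theta)$ are equivalent if and only if $\mu_{m}(\theta)<\mu_{m+1}(\theta).$ For $E_{2}(\theta),$ the condition is $\mu_{n-m-1}(\theta)<\mu_{n-m}(\theta).$ We put $\mu_{0}:=-\infty$ and $\mu_{n}:=+\infty$ to include the case $m=n-1.$

\subsection{The rotation method}

\begin{lemma}\label{L2}
Let $X\in\mathfrak{M},$ $z=\psi(X),$ and let $f:\mathbb{C}\to\mathbb{R}$ satisfy
\begin{equation}\label{3}
f(z+w)=f(z)+\mathrm{Re}(e^{-i\theta}w)+o(|w|),\qquad w\to0.
\end{equation}
If $X$ minimizes $f\circ\psi$ on $\mathfrak{M},$ then $X\sim E_{1}(\theta)$ for some choice of the eigenbasis. If $X$ maximizes it, the same holds with $E_{2}(\theta).$
\end{lemma}
\begin{proof}
Let $S$ be the column span of $X$ and $S^{\perp}$ its orthogonal complement in $V.$ If $S=V,$ there is nothing to prove. Otherwise take unit vectors $\mathbf{x}\in S,$ $\mathbf{y}\in S^{\perp}.$ Passing to an equivalent matrix, we may assume that $\mathbf{x}$ is a column of $X.$ Replacing this column by $\mathbf{x}\cos t+\mathbf{y}\sin t$ gives a matrix $X_{t}\in\mathfrak{M}$ with
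\begin{equation}\label{4}
\psi(X_{t})=z+c(\mathbf{y})\sin t\cos t+(\mathbf{y}^{\ast}L\mathbf{y}-\mathbf{x}^{\ast}L\mathbf{x})\sin^{2}t,
\end{equation}
where $c(\mathbf{y}):=\mathbf{y}^{\ast}L\mathbf{x}+\mathbf{x}^{\ast}L\mathbf{y}.$ The derivative of $f(\psi(X_{t}))$ vanishes at $t=0,$ that is,
\begin{equation}\label{5}
0=\mathrm{Re}\{e^{-i\theta}c(\mathbf{y})\}=\mathrm{Re}\{\mathbf{y}^{\ast}\Psi(\theta)\mathbf{x}\}.
\end{equation}
This holds for $i\mathbf{y}$ as well, so $\mathbf{y}^{\ast}\Psi(\theta)\mathbf{x}=0.$ Thus $S$ and $S^{\perp}$ are invariant under $\Psi_{V}(\theta).$

By \eqref{5}, the continuous function $\varphi\mapsto e^{-i\theta}c(e^{i\varphi}\mathbf{y})$ is purely imaginary. Its values at $0$ and $\pi$ are opposite, so it vanishes at some $\varphi.$ Replacing $\mathbf{y}$ by $e^{i\varphi}\mathbf{y}$ removes the middle term of \eqref{4} and leaves the last term unchanged. Now \eqref{3} gives
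$$
f(\psi(X_{t}))=f(z)+\frac{t^{2}}{2}\left\{\mathbf{y}^{\ast}\Psi(\theta)\mathbf{y}-\mathbf{x}^{\ast}\Psi(\theta)\mathbf{x}\right\}+o(t^{2}).
$$
At a minimum, the expression in braces is nonnegative. Taking eigenvectors for $\mathbf{x}$ and $\mathbf{y},$ we see that no eigenvalue of $\Psi_{V}(\theta)$ on $S$ exceeds an eigenvalue on $S^{\perp}.$ Hence an ordered orthonormal eigenbasis of $S$ is a matrix $E_{1}(\theta).$ At a maximum, the inequalities are reversed and we get $E_{2}(\theta).$
\end{proof}

Apply the lemma to $f(z)=\mathrm{Re}(e^{-i\theta}z).$ The extrema are attained by compactness, and we obtain Fan's inequalities
\begin{equation}\label{6}
r_{1}(\theta)\leq\mathrm{Re}\{e^{-i\theta}\psi(Y)\}\leq r_{2}(\theta),\qquad Y\in\mathfrak{M}.
\end{equation}

\begin{theorem}\label{T1}
For all admissible data and either choice of $V,$ the following statements hold.

{\rm(i)} Both problems have solutions. Every solution of {\rm PI} is equivalent to a matrix $E_{1}(\theta_{1}),$ and every solution of {\rm PII} to a matrix $E_{2}(\theta_{2}),$ such that
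\begin{equation}\label{7}
\arg\psi(E_{p}(\theta_{p}))=\theta_{p},\qquad p=1,2.
\end{equation}

{\rm(ii)} Every matrix $E_{1}(\theta_{1})$ satisfying \eqref{7} solves {\rm PI}, and the angle $\theta_{1}$ is unique. The minimum point is unique if $\mu_{m}(\theta_{1})<\mu_{m+1}(\theta_{1}).$

{\rm(iii)} We have $\max|\psi|=\max r_{2}.$ Up to equivalence, the solutions of {\rm PII} are exactly the matrices $E_{2}(\theta_{2})$ with $\theta_{2}$ a point of global maximum of $r_{2}.$ The solution is unique if and only if there is only one such $\theta_{2}$ and $\mu_{n-m-1}(\theta_{2})<\mu_{n-m}(\theta_{2}).$
\end{theorem}
\begin{proof}
(i) Solutions exist by compactness. If $X$ is one of them, then $z=\psi(X)\neq0,$ so $f=|\cdot|$ satisfies \eqref{3} with $\theta=\arg z.$ Lemma \ref{L2} gives the claim.

(ii) Let $E=E_{1}(\theta_{1})$ satisfy \eqref{7}. By \eqref{6}, for all $Y\in\mathfrak{M},$
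$$
|\psi(Y)|\geq\mathrm{Re}\{e^{-i\theta_{1}}\psi(Y)\}\geq r_{1}(\theta_{1})=|\psi(E)|.
$$
Thus $E$ solves PI. For any solution $Y,$ the first inequality is an equality, so $\theta_{1}=\arg\psi(Y).$ This determines $\theta_{1}.$ Under the gap condition all choices of $E_{1}(\theta_{1})$ are equivalent, and uniqueness follows from (i).

(iii) Put $M=\max|\psi|.$ For every $\theta$ and every choice of $E_{2}(\theta),$
$$
r_{2}(\theta)=\mathrm{Re}\{e^{-i\theta}\psi(E_{2}(\theta))\}\leq|\psi(E_{2}(\theta))|\leq M.
$$
By (i), each solution is equivalent to a matrix $E_{2}(\theta)$ for which both inequalities are equalities. In particular, $\max r_{2}=M.$ Conversely, if $r_{2}(\theta)=M,$ then every $E_{2}(\theta)$ is a solution with $\arg\psi=\theta.$ Different angles therefore give inequivalent solutions, and one angle gives a single solution exactly when the gap condition holds.
\end{proof}

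For $V=V_{1},$ Lemma \ref{L1} shows that $E_{1},E_{2}$ are the matrices of \cite{K26}. For $V=V_{0},$ the set $\mathfrak{M}$ is the manifold of \cite{K26}. For scalar $T$ both statements apply.

\subsection{The limits of uniqueness}

We first show that the changes made to the statement of \cite{K26} are needed. The diagonal of $W$ does not affect $L,$ while $T_{jj}=(\mathrm{Re}D_{jj}-\mathrm{Im}D_{jj})/\sqrt{2}$ for $\zeta_{j}=\pi/4.$ Hence, for a given $L,$ every positive diagonal $T$ arises from admissible data. Take $n=3,$ $m=1$ and
$$
W_{12}=(1+i)(3+\varepsilon),\quad W_{13}=(1+i)(3-2i)=5+i,\quad W_{23}=(1+i)(3+2i)=1+5i.
$$
The vectors $\mathbf{u}=(1,-1,0)^{\top}/\sqrt{2}$ and $\mathbf{v}=(1,1,-2)^{\top}/\sqrt{6}$ span $V_{0}.$ Let $\mathbf{x}=\alpha\mathbf{u}+\beta\mathbf{v}$ with $|\alpha|^{2}+|\beta|^{2}=1.$ The pair $a=|\alpha|^{2}-|\beta|^{2},$ $b=2\mathrm{Re}(\alpha\bar{\beta})$ runs over the disc $a^{2}+b^{2}\leq1,$ and
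$$
\sum_{s<j}|x_{s}-x_{j}|^{2}=3,\quad|x_{1}-x_{2}|^{2}=1+a,\quad|x_{1}-x_{3}|^{2}-|x_{2}-x_{3}|^{2}=\sqrt{3}\,b.
$$
Formula \eqref{1} becomes
$$
\psi(\mathbf{x})=(1+i)\{9+\varepsilon(1+a)-2\sqrt{3}\,ib\}.
$$

\noindent{\bf Example 1} (two maximum points). Let $T=I$ and $\varepsilon=1.$ Then
$$
\tfrac{1}{2}|\psi|^{2}=(10+a)^{2}+12b^{2}\leq112+20a-11a^{2},
$$
with equality on the boundary of the disc. The maximum is attained at $a=10/11,$ $b=\pm\sqrt{21}/11.$ The two values of $\psi$ differ, so the two solutions are inequivalent. Multiple eigenvalues play no part here, since
$$
\mu_{1,2}(\pi/4+\phi)=2\sqrt{2}\left(10\cos\phi\mp\sqrt{1+11\sin^{2}\phi}\right).
$$
This formula also gives $r_{2}''(\pi/4)=\sqrt{2}>0.$ Thus the concavity of $\rho_{2}=2r_{2},$ on which \cite[Lemma 2]{K26} relies, fails.

\medskip
\noindent{\bf Example 2} (several minimum points). Let $T=I$ and $\varepsilon=0.$ Then $\frac{1}{2}|\psi|^{2}=81+12b^{2},$ so both $\mathbf{u}$ and $\mathbf{v}$ solve PI.

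\medskip
\noindent{\bf Example 3} (the two hyperplanes). Let $T=\mathrm{diag}\{1,1,2\},$ $\varepsilon=0$ and $V=V_{0}.$ By Lemma \ref{L1}, a solution of \eqref{2} belonging to $\mathfrak{M}$ must lie in $V_{0}\cap V_{1}=\mathrm{span}\{\mathbf{u}\}.$ However, $\mathbf{u}$ and $\sqrt{3/5}\,\mathbf{v}$ both belong to $\mathfrak{M},$ and $|\psi(\sqrt{3/5}\,\mathbf{v})|=\frac{3}{5}|\psi(\mathbf{u})|.$ Hence no solution of PI satisfies \eqref{2}.

\medskip
Data such as those of Examples 1 and 2 are exceptional. To show this, we use the dimension count of von Neumann and Wigner \cite{NW}, repeated below, and the fact that a finite convex function on $\mathbb{R}^{k}$ is differentiable almost everywhere \cite[Theorem 25.5]{Roc}.

\begin{theorem}\label{T2}
For either choice of $V$ and Lebesgue almost all admissible $(W,\zeta),$ both the minimum point and the maximum point are unique. Moreover, the matrices $E_{1}(\theta_{1})$ and $E_{2}(\theta_{2})$ are then determined up to the phases of their columns.
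\end{theorem}
\begin{proof}
By Theorem \ref{T1}, it suffices to show that, for almost all data, every $\Psi_{V}(\theta)$ has simple spectrum and $\theta_{2}$ is unique. The case $n=2$ is trivial, so let $N=n-1\geq2$ and $d=N(N+1)/2.$

The Gram--Schmidt process gives a real matrix $Z,$ depending smoothly on $T,$ whose columns are an orthonormal basis of $V.$ Write $Z^{\top}LZ=A+iB$ with $A,B$ real symmetric, so that $(A,B)\in\mathbb{R}^{2d}.$ For fixed $T,$ the linear map $\{W_{sj}\}_{s<j}\mapsto(A,B)$ is injective, because $L\mathbf{1}=0,$ $\mathbf{1}^{\top}L=0$ and the matrix $(Z,\mathbf{1})$ is invertible. The dimensions agree, so it is bijective. Since $\partial T_{jj}/\partial\zeta_{j}=-\mathrm{Im}(D_{jj}e^{i\zeta_{j}})<0,$ we may use $(W,T)$ as local coordinates of the data. Hence $(W,\zeta)\mapsto(A,B)$ is a submersion, and it is enough to exclude a null set of pairs $(A,B).$

A real symmetric matrix $C$ of order $N$ with a multiple eigenvalue is specified by a plane, an eigenvalue on that plane, and a symmetric operator on its orthogonal complement. This takes
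$$
2(N-2)+1+\tfrac{1}{2}(N-2)(N-1)=d-2
$$
parameters. The matrix of $\Psi_{V}(\theta)$ is $2(A\cos\theta+B\sin\theta).$ If it has a multiple eigenvalue for some $\theta,$ then $(A,B)=(C-B\tan\theta,B)$ with $C$ as above. Such pairs form a smooth image of a manifold of dimension $2d-1,$ which is a null set.

Finally, the function
$$
M(A,B):=\max_{Y^{\ast}Y=I_{m}}|\mathrm{tr}\{Y^{\ast}(A+iB)Y\}|
$$
is convex on $\mathbb{R}^{2d}$ and equals the maximum in PII, as the substitution $X=ZY$ shows. For any solution $X$ of PII and real $s,$ we have $M(A+sI,B)\geq|\psi(X)+sm|,$ with equality at $s=0.$ Wherever $M$ is differentiable, it follows that
$$
\frac{d}{ds}M(A+sI,B)\Big|_{s=0}=m\cos\arg\psi(X).
$$
The left-hand side does not depend on $X,$ so $\theta_{2}\in(0,\pi/2)$ is unique for almost all data.
\end{proof}

\section{Conclusions}

Both extremal trace problems are solved by the single expansion \eqref{4}. Its first-order term shows that an extremal subspace is invariant. After a choice of phase, its second-order term shows which eigenvalues the subspace carries. The angle is read off from the extremal point, so no fixed-point theorem and no regularity of the eigenvectors are needed.

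The two problems differ with respect to uniqueness. The angle of the minimum is always unique, and only a multiple eigenvalue can produce a second minimum point. The maximum can be attained at two angles even when all eigenvalues are simple. For almost all data neither case occurs, and the uniqueness asserted in \cite{K26} holds.

\begin{thebibliography}{99}

\bibitem{ACFLN} T.~Ayral, E.~Canc\`es, F.~M.~Faulstich, L.~Lin, A.~Negre. A quadratic Grassmann manifold optimization problem arising from quantum embedding methods. arXiv:2603.17080 (2026).

\bibitem{BLLS} V.~Bach, E.~H.~Lieb, M.~Loss, J.~P.~Solovej. There are no unfilled shells in unrestricted Hartree--Fock theory. {\it Phys. Rev. Lett.} {\bf 72} (1994), 2981--2983.

\bibitem{BL} Z.~Bai, D.~Lu. Variational characterization of monotone nonlinear eigenvector problems and geometry of self-consistent field iteration. {\it SIAM J. Matrix Anal. Appl.} {\bf 45} (2024), 84--111.

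\bibitem{BN} M.~Belkin, P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. {\it Neural Comput.} {\bf 15} (2003), 1373--1396.

\bibitem{Fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations. I. {\it Proc. Natl. Acad. Sci. USA} {\bf 35} (1949), 652--655.

\bibitem{Gus} K.~Gustafson. The Toeplitz--Hausdorff theorem for linear operators. {\it Proc. Amer. Math. Soc.} {\bf 25} (1970), 203--204.

\bibitem{HJ} R.~A.~Horn, C.~R.~Johnson. {\it Topics in Matrix Analysis.} Cambridge University Press, 1991.

\bibitem{K25} M.~V.~Kukushkin, M.~S.~Arbatskiy, D.~E.~Balandin, A.~V.~Churov. Natural methods of unsupervised topological alignment. arXiv:2510.26631 (2025).

\bibitem{K26} M.~V.~Kukushkin, M.~S.~Arbatskiy, D.~E.~Balandin, A.~V.~Churov. Diagonal multi-omics integration of heterogeneous datasets. arXiv:2608.16968 (2026).

\bibitem{Lu} D.~Lu. Nonlinear eigenvector methods for convex minimization over the numerical range. {\it SIAM J. Matrix Anal. Appl.} {\bf 41} (2020), 1771--1796.

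\bibitem{NW} J.~von Neumann, E.~Wigner. \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen. {\it Phys. Z.} {\bf 30} (1929), 467--470.

\bibitem{Poon} Y.~T.~Poon. Generalized numerical ranges, joint positive definiteness and multiple eigenvalues. {\it Proc. Amer. Math. Soc.} {\bf 125} (1997), 1625--1634.

\bibitem{Roc} R.~T.~Rockafellar. {\it Convex Analysis.} Princeton University Press, 1970.

\end{thebibliography}

\end{document}
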